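# Intractable Market Clearing: Lower Bounds for Noisy or Bounded-Speed Price Adjustment under Revealed Preference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goktas, Chura, Guneri, and Greenwald showed that mirror extratâtonnement finds an approximate Walrasian equilibrium in polynomial time under the weak axiom of revealed preference (WARP) and an elasticity bound. Their bound requires Lipschitz continuity on the price simplex, and their solution concept tolerates large unsold stocks of cheap commodities. Under weak gross substitutes, bounded demand with bounded logarithmic elasticities is enough to approximately clear *every* market in polynomial time. We show that this guarantee does not extend to WARP, or even to the strong axiom, for noisy or bounded-speed processes.

Our economies have $m$ commodities, smooth bounded demand, absolute price elasticities summing to at most $1$, and a unique equilibrium with log price ratios at most $R$. If excess demand is observed with noise of size $\delta$, every process, even a centralized and randomized one, needs $2^{\Omega(\sqrt m)}$ rounds to clear all markets to within $1/64$, where $R=O(m^4\log(1/\delta))$. If observations are exact but each log price moves by at most a constant times its own recent excess demand, clearing to within $\varepsilon\le 1/64$ from uniform prices takes $\varepsilon^{-(m-2)}$ rounds, where $R=O(m^4\log(1/\varepsilon))$. Some restriction on the process is necessary: with errors below $e^{-R}\,\mathrm{poly}(\varepsilon/m)$, a cutting-plane process clears all markets in polynomially many rounds.

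## 1 Introduction

Walras proposed that markets find their equilibrium by *tâtonnement*, raising the prices of scarce commodities and lowering those of abundant ones. Scarf [17] showed that this can fail. The classical positive theory, begun by Arrow and Hurwicz [3], rests on either of two hypotheses about excess demand: *weak gross substitutes* (WGS) or the *weak axiom of revealed preference* (WARP).

Computer scientists have since asked how long convergence takes. Under gross substitutes, Codenotti, McCune, and Varadarajan [6] and Cole and Fleischer [7] obtained polynomial bounds. For general economies, Papadimitriou and Yannakakis [16] proved an exponential lower bound. Goktas, Chura, Guneri, and Greenwald [10] recently placed WARP on the tractable side. Their process, *mirror extratâtonnement*, needs $O(1/\varepsilon^2)$ iterations in bounded WARP economies of bounded elasticity [10, Theorem 4.10]. They present this as a generalization of the results for WGS.

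Two features of their theorem invite improvement.

First, their elasticity bound measures each price change against the *largest* price, so it forces demand to be Lipschitz continuous on the whole simplex. The usual elasticity, $\partial\log d_j/\partial\log p_k$, measures each price change against that price itself. The Scarf economy has bounded elasticity in the usual sense but not in theirs.

Second, an $\varepsilon$-Walrasian equilibrium limits excess demand, but limits excess supply only in value. A cheap commodity may go largely unsold at a price that is wrong by orders of magnitude. We call prices *$\varepsilon$-clearing* if supply and demand differ by at most $\varepsilon$ in every market.

Under WGS, both improvements are available at once. Multiplicative tâtonnement finds $\varepsilon$-clearing prices in time polynomial in $1/\varepsilon$ and in the *spread* $R$, the logarithm of the largest ratio of equilibrium prices. It also tolerates inverse-polynomial observation errors. We ask whether extratâtonnement, or any other process, offers such a guarantee under WARP.¹

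¹ Appendix A discusses further related work and the ideas that we borrow.

### 1.1 A Framework for Lower Bounds under Revealed Preference

WARP constrains the direction of excess demand and leaves its length free. In particular, it holds when excess demand is the negative gradient of a strictly convex function divided by a positive scalar function. Such a division lets one badly unbalanced market drown out the signals from other markets.

We order the commodities from expensive to cheap. Each has a target price, which may be an essentially arbitrary smooth function of the earlier prices. If the price scales are far enough apart, any such system of targets is compatible with convexity. We then arrange that a commodity's excess demand is negligible until all cheaper commodities are near their targets. A process must therefore clear the cheap markets to learn how to move an expensive price, and moving that price unsettles the cheap markets again.

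### 1.2 Technical Contributions

**Variational Inequalities.** We call these triangular systems *cascades*. After an exponential change of variables, every cascade is close to the gradient of a strictly convex function (Lemma 3.1). We construct one cascade that is hard to search and one that is hard to traverse (Lemmas 3.2 and 3.3).

**Walrasian Economies.** We turn cascades into economies that satisfy the *strong* axiom of revealed preference (SARP), and hence WARP. Our main result is a superpolynomial lower bound for clearing these economies from noisy observations. It holds for all processes, at constant accuracy, and with exponentially small noise (Theorem 4.2).

Our second result allows exact observations. It applies to *$\lambda$-responsive* processes, in which a log price moves by at most $\lambda$ times its own recent excess demand. These include entropic extratâtonnement with bounded step sizes. For them, the exponent of $1/\varepsilon$ is at least $m-2$ (Theorem 4.4). To our knowledge, neither lower bound was known under WARP.

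Three upper bounds, obtained by known techniques, show where the hardness begins. Every row below assumes bounded demand and bounded logarithmic elasticities.

| Class | Goal | Process | Rounds |
|---|---|---|---|
| WGS | $\varepsilon$-clearing | tâtonnement, errors $O(\varepsilon^3/R^2)$ | $O(R^2/\varepsilon^2)$ |
| WARP | $\varepsilon$-Walrasian | exact extratâtonnement with a price floor | $O(m^5/\varepsilon^4)$ |
| WARP | $\varepsilon$-clearing | cutting planes, errors $O(\varepsilon^2e^{-R}/m)$ | $O(m(R+\log\frac m\varepsilon))$ |
| SARP, $R=O(m^4\log\frac1\delta)$ | $\frac1{64}$-clearing | **any**, noise $\delta$ | $2^{\Omega(\sqrt m)}$ |
| SARP, $R=O(m^4\log\frac1\varepsilon+\lambda m)$ | $\varepsilon$-clearing, $\varepsilon\le\frac1{64}$ | **any $\lambda$-responsive**, uniform start | $\ge\varepsilon^{-(m-2)}$ |

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$. Logarithms are natural, and constants hidden in $O(\cdot)$ are absolute. For a function $f$ of positive variables, $Df=(x_j\,\partial f/\partial x_j)_j$ is its gradient in logarithmic coordinates.

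**Functions.** Fix a smooth, odd, nondecreasing $\sigma:\mathbb R\to[-1,1]$ with $\sigma=1$ on $[1,\infty)$ and $\sigma'\le2$. Put $\chi(t)=(1+\sigma(2t-1))/2$, so that $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$.

**Economies.** Prices are strictly positive throughout. An *economy* is a smooth excess demand function $z:\mathbb R^m_{++}\to\mathbb R^m$ that is homogeneous of degree $0$ and satisfies Walras' law, $p\cdot z(p)=0$. Each commodity has unit supply, so demand is $d_j=1+z_j$.

The economy is *inelastic* if, at all prices and for all $j$,
$$|z_j|\le\tfrac12\qquad\text{and}\qquad\sum_k\left|\frac{\partial\log d_j}{\partial\log p_k}\right|\le1 .$$
It follows that $\|Dz_j\|_1\le3/2$. Any economy with bounded demand and bounded logarithmic elasticities becomes inelastic when $z$ is multiplied by a suitable constant.

**Solution concepts.** Prices $p$ are *$\varepsilon$-Walrasian* if $\max_jz_j(p)\le\varepsilon$. Given Walras' law, this is the definition in [10]. They are *$\varepsilon$-clearing* if $\|z(p)\|_\infty\le\varepsilon$. An *equilibrium* is a zero $p^*$ of $z$, and its *spread* is $\max_{j,k}\log(p_j^*/p_k^*)$.

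**Revealed preference.** The bundle $z(p)$ is *revealed preferred* to $z(p')$ if $p\cdot z(p')\le0$ and $z(p)\ne z(p')$. WARP says that this relation has no cycle of length two. SARP says that it has no cycle at all. WGS says that $\partial z_j/\partial p_k\ge0$ for $k\neq j$.

## 3 Variational Inequalities

We first build operators whose approximate zeros, the solutions of unconstrained variational inequalities, are hard to find. The proofs are in Appendix B.

### 3.1 Cascades and their Properties

For $K\ge1$, a *$K$-cascade* is a list $\tau=(\tau_1,\dots,\tau_n)$ of smooth *targets* $\tau_k:\mathbb R^n\to[-4,4]$ such that:

- $\tau_k(w)$ depends only on $w_1,\dots,w_{k-1}$;
- its first partial derivatives are at most $K$, and its second at most $K^2$, in absolute value;
- $\partial\tau_k/\partial w_j=0$ whenever $|w_j|\ge5$.

Coordinate $k$ is *on target* at $w$ if $|w_k-\tau_k(w)|<1$, and *off target* otherwise. A point *solves* $\tau$ if all its coordinates are on target.

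Two cascades *agree visibly* at $w$ if either all their targets coincide at $w$, or for some $l$ their targets $l,\dots,n$ coincide at $w$ and coordinate $l$ is off target.

Given $b\ge2$, define the operator $g$ of a cascade by
$$g_k(w)=G_k(w_k-\tau_k(w)),\qquad G_k(r)=\sinh(kb\,\sigma(r)).$$
Write $M_k=\sinh(kb)$, $\mu=e^{-b}$, and $\gamma=\mu^2$. Then $|g_k|\le M_k$, with equality when $k$ is off target. Moreover,
$$M_1>3,\qquad M_{k-1}\le\mu M_k,\qquad 0\le G_k'\le 2nb\,(1+|G_k|).\tag{1}$$

The operator $g$ can be far from monotone. The next lemma makes it monotone by a change of variables and a tiny perturbation.

**Lemma 3.1 (Convex lift).** *Let $\Lambda\ge1$. There is a number $B\ge e^\Lambda$, depending only on $n,b,K,\Lambda$, with $\log B=O(nb+\log K+\Lambda)$ and the following property. Put $w_k(x)=\Lambda^{-1}\log(B^kx_k)$. To every $K$-cascade one can assign a smooth, strictly convex $f:\mathbb R^n_{++}\to\mathbb R$ such that:*

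1. *the functions $e_0=f-x\cdot\nabla f$ and $e_k=\partial f/\partial x_k-g_k(w(x))$ satisfy $|e_k|\le\gamma$ and $\|De_k\|_1\le\gamma$ for $0\le k\le n$;*
2. *$\|Df\|_1\le f+\gamma$;*
3. *$f$ has a critical point $x^*$ with $\|w(x^*)\|_\infty<5$;*
4. *the functions assigned to any two $K$-cascades differ by at most $\gamma$ everywhere.*

### 3.2 The Tree Cascade

Fix $h\ge2$. The coordinates are, in order,
$$y^1,\ a_1,\ y^2,\ a_2,\ \dots,\ y^h,\ a_h,$$
where $y^k\in\mathbb R^{2h}$ is a *key block* and $a_k\in\mathbb R$ is an *address*. If $n>h(2h+1)$, we add coordinates with target $0$ at the front.

A *node at level $k\in[h]$* is a string $v\in\{-,+\}^{k-1}$, so there are $2^h-1$ nodes. Each node has a *key* $c_v\in\{-1,1\}^{2h}$. For $v$ at level $k$, define
$$\alpha_v(w)=\prod_{j<k}\chi\big(h\,v_ja_j-(h-k)\big),\qquad \beta_v(w)=\prod_{i=1}^{2h}\chi(c_{v,i}\,y_i^k).$$

A node is *active* at $w$ if $\alpha_v(w)>0$. This requires $v_ja_j>0$ for all $j<k$, so at most one node per level is active. The point $w$ *hits* $v$ if $v$ is active and $c_{v,i}y^k_i>0$ for all $i$.

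For a set $S$ of nodes, let $\tau^S$ assign the targets
$$2\sum_v\alpha_vc_v\ \text{ to }y^k,\qquad -2+4\sum_v\alpha_v\beta_v\ \text{ to }a_k,$$
where both sums run over the level-$k$ nodes of $S$. All the $\tau^S$ are $K$-cascades for a common $K=O(h)$. The *tree cascade* $\tau$ is the one in which $S$ contains every node.

Informally, reading a node's key requires solving its left subtree. Entering the key then flips the address, and the right subtree must be solved too. The offsets $h-k$ ensure that deeper nodes are fully switched on before a shallower node begins to appear.

To make this precise, associate with any sequence $w^1,w^2,\dots$ a sequence of sets, starting from $S_0=\emptyset$. At step $t$, let $v$ be the deepest node that is active at $w^t$ and lies outside $S_{t-1}$. If $v$ exists and every coordinate after its key block is on target for $\tau^{S_{t-1}}$, set $S_t=S_{t-1}\cup\{v\}$. Otherwise set $S_t=S_{t-1}$.

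This decision uses only the keys of nodes in $S_{t-1}$. Call step $t$ *lucky* if $w^t$ hits a node outside $S_{t-1}$.

**Lemma 3.2 (Every key must be read).** *Suppose that none of the steps $1,\dots,t$ is lucky. Then $\tau$ and $\tau^{S_t}$ agree visibly at $w^t$. If moreover $w^t$ solves $\tau$, then $t\ge2^h$.*

### 3.3 The Folding Cascade

Fix a smooth function $\theta$ that is the identity on $[-1,1]$ and is constant on each of $(-\infty,-5]$ and $[5,\infty)$. For an integer $J\ge2$, the *folding cascade* is
$$\tau_1=-2,\qquad\tau_k(w)=3\cos\big(\pi J\,\theta(w_{k-1})\big)\quad(k\ge2).$$
It is a $K$-cascade with $K=O(J)$.

**Lemma 3.3 (Every fold must be traversed).** *Let $w^0,\dots,w^T\in\mathbb R^n$, where $w^0_1\ge1$ and $w^T$ solves the folding cascade. Suppose that $|w_k^{t+1}-w^t_k|$ is always at most $1/(16J)$. Suppose also that it is at most $1/(8J^{n+1})$ whenever $t\ge1$ and each of $w^{t-1}$ and $w^t$ has an off-target coordinate after $k$. Then $T\ge J^n$.*

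## 4 Walrasian Economies

The proofs for this section are in Appendix C.

### 4.1 Walrasian Economies and Cascades

We use $m=n+2$ commodities, numbered $0,\dots,n+1$. Commodities $1,\dots,n$ carry the cascade. Commodity $0$ is a reference against which their prices are measured, and commodity $n+1$ balances the budget.

**Lemma 4.1 (Cascades as economies).** *Let $0<\varepsilon\le1/64$ and $\Lambda\ge\max\{1,144\,\varepsilon n^2bK\}$. Take $B$ from Lemma 3.1 and put $w_k(p)=\Lambda^{-1}\log(B^kp_k/p_0)$.*

*To every $K$-cascade $\tau$ one can assign an inelastic SARP economy $z^\tau$ with $\|z^\tau\|_\infty\le2\varepsilon$. Its equilibrium is unique up to scale and has spread $O(n(nb+\log K+\Lambda))$. Furthermore:*

- *(a) if $p$ is $\varepsilon$-clearing, then $w(p)$ solves $\tau$;*
- *(b) $|z^\tau_0|\le\mu$ everywhere, and $|z^\tau_k(p)|\le\mu$ if some coordinate after $k$ is off target at $w(p)$;*
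- *(c) if $\tau$ and $\tau'$ agree visibly at $w(p)$, then $\|z^\tau(p)-z^{\tau'}(p)\|_\infty\le\mu$.*

### 4.2 Lower Bounds for Price-Adjustment Processes

#### 4.2.1 Arbitrary Processes with Noisy Observations

In each round, a *price-adjustment process* quotes a positive price vector and observes the excess demand for all commodities. The quote may depend in any way on the past and on random coins.

Observations are *$\delta$-noisy* if each entry carries an independent additive error, uniform on $[-\delta,\delta]$. A process that tolerates arbitrary errors of size $\delta$ must in particular tolerate these. Demand in our economies is close to $1$, so $\delta$ is also, up to a constant, the relative error in measured demand.

**Theorem 4.2 (Clearing from noisy observations).** *Let $m\ge16$, $0<\delta\le1/2$, and $h=\lfloor\sqrt m/2\rfloor$. There is a distribution over inelastic SARP economies with $m$ commodities, each with a unique equilibrium up to scale, of spread $O(m^4\log(1/\delta))$, such that the following holds.*

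*For every process with $\delta$-noisy observations, the probability that one of its first $2^h-1$ quotes is $\frac1{64}$-clearing is at most $(h+1)2^{-h}$. The same holds for Gaussian errors of standard deviation $\delta$.*

Since $\|Dz_j\|_1\le3/2$, prices that are all within 1% of an equilibrium are $\frac1{64}$-clearing. The theorem therefore also rules out estimating every equilibrium price to within 1%.

**Corollary 4.3 (Necessary precision).** *Fix $0<\nu<1$. No process with $\exp(-R^\nu)$-noisy observations finds $\frac1{64}$-clearing prices, with probability at least $1/2$ and in $\mathrm{poly}(m,R)$ rounds, in all inelastic SARP economies with an equilibrium of spread at most $R$.*

#### 4.2.2 Responsive Processes with Exact Observations

A price sequence $p^0,p^1,\dots$ is *$\lambda$-responsive* if, for all $j$ and $t$,
$$\big|\log p_j^{t+1}-\log p_j^t\big|\le\lambda\max\big\{|z_j(p^t)|,\ |z_j(p^{t-1})|\big\},$$
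where $p^{-1}=p^0$. The direction of each move is unrestricted, and the sequence may be chosen with full knowledge of the economy.

For example, mirror extratâtonnement with the entropic kernel takes the steps
$$p_j^{t+1/2}=p_j^t\,e^{\eta z_j(p^t)},\qquad p_j^{t+1}=p_j^t\,e^{\eta z_j(p^{t+1/2})}.$$
Counting half steps as rounds, it is $2\eta$-responsive. It remains so if prices are clipped to a box, or if step sizes vary within $[0,\eta]$ across commodities and rounds. By homogeneity, normalizing prices to the simplex changes nothing.

**Theorem 4.4 (Clearing at bounded speed).** *Let $m\ge3$, $0<\varepsilon\le1/64$, and $\lambda\ge1$. There is an inelastic SARP economy with $m$ commodities whose equilibrium is unique up to scale and has spread $O(m^4\log(1/\varepsilon)+\lambda m)$, with the following property. Every $\lambda$-responsive sequence starting at $(1,\dots,1)$ needs at least $\varepsilon^{-(m-2)}$ rounds to reach $\varepsilon$-clearing prices.*

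### 4.3 Upper Bounds

Let $0<\varepsilon\le1/2$ and $R\ge1$. First, both lower bounds fail if revealed preference is replaced by gross substitutes.

**Proposition 4.5 (Gross substitutes).** *Consider an inelastic WGS economy with an equilibrium of spread at most $R$, and let $T=\lceil6R^2/\varepsilon^2\rceil$. Starting from $(1,\dots,1)$, set $p_j^{t+1}=p_j^t\exp(\hat z_j^t/2)$, where $\|\hat z^t-z(p^t)\|_\infty\le\varepsilon/(2T)$. Then $p^T$ is $\varepsilon$-clearing.*

Second, the WARP guarantee of [10] does extend to logarithmic elasticities, at a slower rate, if its one-sided solution concept is kept.

**Proposition 4.6 (One-sided equilibria).** *In an inelastic WARP economy, Euclidean extratâtonnement on $[\varepsilon/m,1]^m$, with exact observations and a suitable step size, quotes $\varepsilon$-Walrasian prices within $O(m^5/\varepsilon^4)$ rounds.*

Third, $O(R+\log(m/\varepsilon))$ bits of precision suffice for clearing. Corollary 4.3 is therefore sharp in the exponent of $R$.

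**Proposition 4.7 (Sufficient precision).** *Consider an inelastic WARP economy with an equilibrium of spread at most $R$. If observation errors are at most $\varepsilon^2e^{-R}/(144m)$, a centralized process quotes $\varepsilon$-clearing prices within $O(m(R+\log(m/\varepsilon)))$ rounds.*

## 5 Discussion

Our results do not contradict Theorem 4.10 of [10]. They concern a weaker elasticity assumption together with a stronger solution concept. Proposition 4.6 shows that changing the assumption alone preserves polynomial time under WARP. With both changes, WGS remains tractable for simple, robust processes, while WARP does not.

The restrictions on the process also matter. By Proposition 4.7, our lower bounds fail for unrestricted processes with exact observations. Theorem 4.2 covers extratâtonnement with every kernel and step-size rule that keeps prices positive, but it needs noise. Theorem 4.4 needs no noise, but it covers only responsive processes.

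We specify our economies by their excess demand. By Debreu's theorem [9], each agrees, on any given compact set of positive prices, with an exchange economy of $m$ consumers. We do not show that the lower bounds hold for a parametric family such as CES. We also leave open whether $\sqrt m$ can be replaced by $m$ in Theorem 4.2.

## 6 Conclusion

Under revealed preference, excess demand always points toward equilibrium. Its informative components, however, can be exponentially small while other markets are far from clearing. Among bounded WARP economies with bounded logarithmic elasticities, clearing every market in polynomially many rounds therefore requires, in the worst case, nearly as many digits of precision as the equilibrium prices span. It also requires price moves far out of proportion to excess demand. Under gross substitutes, neither is needed.

## A Related Work

**Algorithms for Walrasian Economies.** The closest lower bound is that of Papadimitriou and Yannakakis [16], which builds on the hard Brouwer functions of [13]. It allows exact observations but imposes no revealed-preference condition.

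The difference between clearing in value and clearing in quantity also appears in recent upper bounds. For chores markets, Chaudhury et al. [5] bound price-weighted excess supply independently of the smallest price. Their unweighted guarantee pays the inverse of a lower bound on prices. Our results show that, for noisy or responsive processes under WARP, a cost of this kind cannot be replaced by a polynomial in the spread.

**Algorithms for Variational Inequalities.** Anagnostides et al. [2] combine an extragradient step with the ellipsoid method to solve Lipschitz variational inequalities under the Minty condition. Proposition 4.7 is their idea, with the observation error tracked. Proposition 4.5 applies the rate for nonexpansive maps in [8]. Exponential lower bounds for convex problems are known under other restrictions, including erroneous function values [18] and limited memory [19].

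**Techniques.** Widely separated scales produce exponentially long paths in the linear programs of [14] and [1]. The folding cascade resembles Nesterov's nonconvex Chebyshev–Rosenbrock functions [12]. Revealing an instance one piece at a time is standard in oracle lower bounds [15]. A tree of secrets that unlock one another appears in recursive Fourier sampling [4].

## B Omitted Proofs for Section 3

**Proof of Lemma 3.1.** Put $s_k=B^{-k}$, so that $x_k=s_ke^{\Lambda w_k}$. Define $f=\sum_k(f_k+\rho_k)$, where
$$f_k=s_kH_k(w_k,\tau_k(w)),\qquad H_k(r,t)=\int_{-\infty}^rG_k(u-t)\,\Lambda e^{\Lambda u}\,du,\qquad\rho_k=\frac\gamma2\sqrt{x_k^2+s_k^2}.$$
Then $\partial f_k/\partial x_k=g_k$.

Call a quantity *moderate* if its absolute value is at most $(2M_nKe^\Lambda)^C$ for an absolute constant $C$ independent of $B$. In particular $n$, $b$, and $\Lambda$ are moderate. We take $B=(2M_nKe^\Lambda/\gamma)^{C'}$ for a sufficiently large absolute constant $C'$. This gives the stated bounds on $B$.

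*Derivatives.* The functions $G_k'$ and $G_k''$ are moderate and vanish outside $[-1,1]$. For $|t|\le4$, it follows that
$$\partial_tH_k=-\int_{-\infty}^rG_k'(u-t)\,\Lambda e^{\Lambda u}\,du,\qquad\partial_t^2H_k,\qquad\partial_r\partial_tH_k$$
are moderate, and that the last of these vanishes for $|r|>5$.

For $i<k$, we have
$$x_i\frac{\partial f_k}{\partial x_i}=s_kE_{ki},\qquad E_{ki}=\frac1\Lambda\,\partial_tH_k(w_k,\tau_k)\,\frac{\partial\tau_k}{\partial w_i}.\tag{2}$$
Both $E_{ki}$ and the entries of $DE_{ki}$ are moderate, and they vanish when $|w_i|>5$. The $j$th entry of $DE_{ki}$ also vanishes when $|w_j|>5$.

*Convexity.* Fix $x$, and let $I=\{i:|w_i|\le5\}$. Consider the scaled Hessian, with entries $x_ix_j\,\partial^2f/\partial x_i\partial x_j$.

The term $\rho_i$ contributes the positive diagonal entry $\frac\gamma2s_i\,y^2(1+y^2)^{-3/2}$, where $y=e^{\Lambda w_i}$. For $i\in I$, this is at least $\gamma e^{-10\Lambda}s_i/6$.

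The term $f_k$ contributes $x_kG_k'/\Lambda\ge0$ in position $(k,k)$. By (2), each of its other nonzero entries is $s_k$ times a moderate quantity. Each such entry lies in a position $(i,j)\in I\times I$ with $i+j\le2k-1$, where $s_k\le B^{-1/2}\sqrt{s_is_j}$.

By Cauchy–Schwarz, these other entries together contribute at most a moderate multiple of $B^{-1/2}\sum_{i\in I}s_i\eta_i^2$, in absolute value, to the quadratic form at a vector $\eta$. For large $C'$, this is at most half the contribution of the $\rho_i$. So the Hessian is positive definite.

*Part 1.* For $j\in[n]$,
$$e_j=\rho_j'+\sum_{k>j}\frac{s_k}{x_j}E_{kj}.$$
The first term and its logarithmic derivative are at most $\gamma/2$. The sum vanishes unless $|w_j|\le5$, in which case $s_k/x_j\le e^{5\Lambda}/B$. Hence the sum and its logarithmic derivatives are moderate multiples of $1/B$.

For $e_0$, integration by parts and direct computation give
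$$f_k-x_kg_k=\frac{s_k}\Lambda\,\partial_tH_k(w_k,\tau_k),\qquad\rho_k-x_k\rho_k'=\frac{\gamma s_k}{2\sqrt{1+e^{2\Lambda w_k}}}.$$
Together with (2), these show that $e_0$ and the entries of $De_0$ are moderate multiples of $1/B$. Part 1 follows for large $C'$.

*Parts 2 and 3.* If $|w_j|\ge5$, then $g_j=M_j\operatorname{sign}w_j$, so $\partial f/\partial x_j$ has the sign of $w_j$. The minimizer of $f$ over the box $\|w\|_\infty\le5$ is therefore interior, which proves part 3.

For the same reason, a negative entry of $Df$ has $w_j<5$, so it is a moderate multiple of $1/B$. Thus $\|Df\|_1$ exceeds $x\cdot\nabla f=f-e_0$ by at most a moderate multiple of $1/B$. This proves part 2.

*Part 4.* Changing the cascade changes $f_k$ by at most $8s_k\sup|\partial_tH_k|$, a moderate multiple of $1/B$. ∎

**Proof of Lemma 3.2.** Let $v$ be active at level $k<h$. Then $hv_ja_j>h-k$ for all $j<k$. In the formula for either child of $v$, the factors with $j<k$ therefore equal $1$. Hence
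$$a_k\ge1\implies\alpha_{v+}=1,\qquad a_k\le-1\implies\alpha_{v-}=1.\tag{3}$$
We deduce two facts about the tree cascade $\tau$.

*(A) Suppose that $u$ is at level $k$, that $\alpha_u(w)=1$, and that all coordinates from $y^k$ onward are on target. Then $w$ hits $u,\ u{+},\ u{+}{+},\dots$, down to level $h$.*

The target of $y^k$ is $2c_u$, so $c_{u,i}y_i^k>1$ for all $i$. Thus $w$ hits $u$, and $\beta_u=1$. The target of $a_k$ is then $2$, so $a_k>1$. If $k<h$, then $\alpha_{u+}=1$ by (3), and we repeat the argument.

*(B) Suppose that $v$ is active at level $k$ but is not hit, and that all coordinates after $y^k$ are on target. Then $w$ hits $v{-},\ v{-}{+},\ v{-}{+}{+},\dots$, down to level $h$. In particular, it hits every deeper active node.*

There is nothing to prove if $k=h$. Otherwise $\beta_v=0$, so the target of $a_k$ is $-2$ and $a_k<-1$. Apply (3) and then (A).

*Visible agreement.* If every node active at $w^t$ lies in $S_t$, all the targets coincide. Otherwise, let $v$ be the deepest active node outside $S_t$, and let $k$ be its level. Step $t$ is not lucky, so $v$ is not hit and $\beta_v=0$. Thus $\tau$ and $\tau^{S_t}$ give the same targets to all coordinates after $y^k$.

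Suppose that all these coordinates are on target. By (B), every deeper active node is hit, and so lies in $S_{t-1}$. Then $v$ is the deepest active node outside $S_{t-1}$, and $\tau^{S_{t-1}}$ also has the same targets after $y^k$. So $v$ would have been added to $S_t$, a contradiction. One of these coordinates is therefore off target, as required.

*Counting.* Suppose that $w^t$ solves $\tau$. Applying (A) to the root shows that $w^t$ hits every node containing no minus sign. These nodes therefore lie in $S_{t-1}$.

Now take any $v\in S_{t-1}$, added at step $t'<t$. At that step, $v$ was active and not hit, and all deeper active nodes were in $S_{t'-1}$. The coordinates after its key block were thus on target for $\tau$ as well as for $\tau^{S_{t'-1}}$. By (B), the nodes $v{-},\ v{-}{+},\dots$ were hit, so they lie in $S_{t'-1}\subseteq S_{t-1}$.

Every node containing a minus sign has the form $v{-}{+}\cdots{+}$ for a shorter string $v$. By induction on length, $S_{t-1}$ contains all $2^h-1$ nodes. Each step adds at most one node, so $t\ge2^h$. ∎

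**Proof of Lemma 3.3.** Suppose that $T<J^n$. A *$k$-crossing* is a time interval with $w_k\ge1$ at one end and $w_k\le-1$ at the other. We show by downward induction that every $k$-crossing has length at least $J^{n-k+1}$. Since $\tau_1=-2$, the interval $[0,T]$ is a $1$-crossing, which gives a contradiction.

The case $k=n$ follows from the bound on each step. Let $k<n$, and consider a $k$-crossing in which $w_k$ rises. The falling case is symmetric.

For each integer $i$ with $|i|\le J-1$, let $t_i'$ be the first time in the crossing at which $w_k\ge\frac iJ+\frac1{8J}$. Let $t_i$ be the last earlier time at which $w_k\le\frac iJ-\frac1{8J}$. Throughout $[t_i,t_i']$ we have $|w_k-\frac iJ|\le\frac3{16J}$. These intervals are therefore disjoint, and they occur in the order of $i$.

Suppose that at every time in $[t_i,t_i']$ some coordinate after $k$ is off target. Then $w_k$ moves by at most $\frac1{16J}$ in the first step. It moves by at most $T/(8J^{n+1})<\frac1{8J}$ in all the remaining steps together. This is less than the required displacement $\frac1{4J}$.

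So coordinate $k+1$ is on target at some time in $[t_i,t_i']$. At that time $(-1)^i\tau_{k+1}\ge3\cos(\pi/4)>2$, and hence $(-1)^iw_{k+1}>1$.

These $2J-1$ times delimit $2J-2\ge J$ consecutive $(k+1)$-crossings. Each has length at least $J^{n-k}$, which completes the induction. ∎

## C Omitted Proofs for Section 4

**Proof of Lemma 4.1.** Take $f$ from Lemma 3.1. Put $x_k=p_k/p_0$ and $q=p_0/p_{n+1}$. Let $\phi(q)=q-2\log(1+q)$, so that $\phi'(q)=\frac{q-1}{q+1}$. Define
$$\zeta_0=-e_0(x)-\mu\phi'(q),\qquad\zeta_k=-g_k-e_k\quad(k\in[n]),\qquad\zeta_{n+1}=q\big(f(x)+\mu\phi'(q)\big),$$
and set
$$z^\tau=\frac{2\varepsilon\,\zeta}{N},\qquad N=N(\zeta)=\Big(1+\sum_j\zeta_j^{2m}\Big)^{1/(2m)}.$$

The function $z^\tau$ is smooth and homogeneous of degree $0$. The normalizer $N$ lies between $\max\{1,\|\zeta\|_\infty\}$ and $\sqrt2$ times that number, so $\|z^\tau\|_\infty\le2\varepsilon$. Since $|N(\zeta)-N(\zeta')|\le\sqrt2\,\|\zeta-\zeta'\|_\infty$, we also have
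$$\left\|\frac{\zeta}{N(\zeta)}-\frac{\zeta'}{N(\zeta')}\right\|_\infty\le\frac{3\,\|\zeta-\zeta'\|_\infty}{N(\zeta)}.\tag{4}$$

*Walras' law and SARP.* Let $\xi=(p_0,\dots,p_n)/p_{n+1}$ and
$$\Phi(\xi)=\xi_0\,f(\xi_1/\xi_0,\dots,\xi_n/\xi_0)+\mu\phi(\xi_0).$$
The first term is the perspective of $f$. It is convex, and strictly convex on segments where $\xi_0$ is constant. The second term is strictly convex on all other segments. So $\Phi$ is strictly convex.

Differentiating gives $\zeta=(-\nabla\Phi,\ \xi\cdot\nabla\Phi)$, which implies Walras' law. If $z(p)$ is revealed preferred to $z(p')$, then $\xi\ne\xi'$ and $\nabla\Phi(\xi')\cdot(\xi-\xi')\ge0$. Hence $\Phi(\xi)>\Phi(\xi')$, which proves SARP.

*Equilibrium.* Equilibria correspond to critical points of $\Phi$, of which there is at most one. We obtain one by taking $x=x^*$ and solving $\phi'(q)=-e_0(x^*)/\mu$. The right side lies in $[-\mu,\mu]$, so $q\in[1/2,2]$. The spread is $O(n\log B+\Lambda)$, as claimed.

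*Elasticity.* We have $q\phi'(q)\ge q-2$. Part 2 of Lemma 3.1 gives $f\ge-\gamma\ge-\mu/2$. Therefore
$$\tfrac12\,q\mu\le q(f+\mu)\le\zeta_{n+1}+2\mu\le2N.\tag{5}$$
We now bound the $\ell_1$ norm of the gradient of each $\zeta_j$ with respect to $(\log q,\log x)$.

- For $\zeta_0$, it is at most $\gamma+\mu/2$.
- For $\zeta_k$ with $k\in[n]$, use (1) and $1+|g_k|\le3N$. The norm is at most $6n^2bKN/\Lambda+\gamma\le N/(24\varepsilon)+\gamma$.
- For $\zeta_{n+1}$, the derivative in $\log q$ is $\zeta_{n+1}+2\mu q^2/(1+q)^2$, which has absolute value at most $2N$. The other derivatives contribute $q\|Df\|_1\le q(f+\mu)\le2N$, by (5).

Since $\varepsilon\le1/64$, each of these norms is at most $N/(16\varepsilon)$. Passing to the variables $\log p$ at most doubles them. By (4),
$$\|Dz^\tau_j\|_1\le2\varepsilon\cdot3\cdot\frac1{8\varepsilon}=\frac34 .$$
As $d_j\ge31/32$, the economy is inelastic.

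*Parts (a) and (b).* If coordinate $l$ is off target, then
$$N\ge|\zeta_l|\ge M_l-\gamma\ge M_l/2>1.\tag{6}$$
Thus $\|z^\tau\|_\infty\ge2\varepsilon/\sqrt2>\varepsilon$, which proves (a). For $1\le k<l$, (1) and (6) give $|\zeta_k|/N\le2\mu+\gamma$. We also have $|\zeta_0|\le\gamma+\mu$ everywhere. Multiplying by $2\varepsilon\le1/32$ proves (b).

*Part (c).* Compare the vectors $\zeta$ and $\zeta'$ of the two cascades at $p$.

- In coordinate $0$, and in each coordinate whose targets coincide, they differ by at most $2\gamma$.
- Any other $k\in[n]$ precedes an off-target coordinate $l$. By (1) and (6), the difference there is at most $2M_k+2\gamma\le(4\mu+2\gamma)N$.
- In coordinate $n+1$, part 4 of Lemma 3.1 and (5) bound the difference by $q\gamma\le4\mu N$.

So $\|\zeta-\zeta'\|_\infty\le5\mu N$, and (4) gives $\|z^\tau-z^{\tau'}\|_\infty\le30\varepsilon\mu\le\mu$. ∎

**Proof of Theorem 4.2.** Let $n=m-2$, which is at least $h(2h+1)$. Draw the keys of the tree cascade independently and uniformly. Apply Lemma 4.1 with
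$$\varepsilon=\tfrac1{64},\qquad\mu=e^{-b}=\frac{\delta}{m4^h},\qquad\Lambda=144\,\varepsilon n^2bK.$$
Here $K=O(\sqrt m)$ and $b=O(\sqrt m\log(1/\delta))$, so the spread is $O(m^4\log(1/\delta))$. The map $w(p)$ is the same for all choices of keys and all the cascades $\tau^S$.

Fix a process, and let $T=2^h-1$. Besides its real run on $z^\tau$, consider a simulated run. When the process makes its $t$th quote $p^t$, the simulation computes $S_t$ from $w^t=w(p^t)$ as in Section 3.2. It then returns $z^{\tau^{S_t}}(p^t)$ plus noise.

The simulation consults a key only after its node has joined the set. Conditional on the simulated history up to the quote $p^t$, the keys outside $S_{t-1}$ are therefore still uniform. At most $h$ nodes are active at $w^t$, and $w^t$ alone determines which they are. Each active node outside $S_{t-1}$ is hit with probability at most $2^{-2h}$. So the simulation has a lucky step with probability at most $Th\,4^{-h}\le h2^{-h}$.

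Now couple the two runs. Give them the same keys and coins, and couple their next observations maximally for as long as their histories agree. If no step so far has been lucky, Lemma 3.2 and Lemma 4.1(c) show that the means of the two observations differ by at most $\mu$ in each entry. For both kinds of noise, their total variation distance is then at most $m\mu/\delta=4^{-h}$.

Hence, except with probability $h2^{-h}+T4^{-h}\le(h+1)2^{-h}$, the runs coincide for $T$ rounds and no step is lucky. In that event, no $w^t$ with $t\le T$ solves $\tau$, by Lemma 3.2. By Lemma 4.1(a), none of the quotes is $\frac1{64}$-clearing. ∎

**Proof of Corollary 4.3.** Choose a constant $c$ with $c(1-\nu)>4$. Set $R=m^c$ and $\delta=\exp(-R^\nu)$. For large $m$, the economies of Theorem 4.2 have spread $O(m^4R^\nu)\le R$. On the other hand, $2^h$ exceeds every polynomial in $m$ and $R$, and $(h+1)2^{-h}<1/2$. ∎

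**Proof of Theorem 4.4.** Let $n=m-2$ and $J=\lceil1/\varepsilon\rceil\le2/\varepsilon$. Apply Lemma 4.1 to the folding cascade with
$$\mu=e^{-b}=\frac1{8J^{n+1}},\qquad\Lambda=\max\{144\,\varepsilon n^2bK,\ 128\lambda\}.$$
Since $\varepsilon K=O(1)$ and $b=O(m\log(1/\varepsilon))$, the spread is $O(m^4\log(1/\varepsilon)+\lambda m)$.

Consider a $\lambda$-responsive sequence whose term $p^T$ is $\varepsilon$-clearing, and put $w^t=w(p^t)$. Then $w_1^0=\Lambda^{-1}\log B\ge1$, and $w^T$ solves the cascade by Lemma 4.1(a).

In any round, each of $\log p_k$ and $\log p_0$ moves by at most $2\lambda\varepsilon$. So $w_k$ moves by at most $4\lambda\varepsilon/\Lambda\le1/(16J)$. If each of $w^{t-1}$ and $w^t$ has an off-target coordinate after $k$, Lemma 4.1(b) improves this bound to $2\lambda\mu/\Lambda\le\mu$.

Lemma 3.3 now gives $T\ge J^n\ge\varepsilon^{-(m-2)}$. ∎

**Proof of Proposition 4.5.** In log prices, let $F(u)=u+z(e^u)$. By homogeneity, the entries of $Dz_j$ sum to zero. By WGS, only the $j$th entry can be negative, so that entry is at least $-3/4$. The Jacobian of $F$ is thus a stochastic matrix, and $F$ is nonexpansive in $\|\cdot\|_\infty$. By homogeneity again, $F$ has a fixed point within distance $R/2$ of $0$.

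We use the following bound from [8, inequality (13)]. For a nonexpansive map $F$ on a normed space that has a fixed point, the iteration $u^{t+1}=(u^t+F(u^t))/2$ satisfies
$$\|F(u^T)-u^T\|\le\frac{4\operatorname{dist}(u^0,\operatorname{Fix}F)}{\sqrt{\pi T}}.$$
With exact observations, this gives $\|z(p^T)\|_\infty\le2R/\sqrt{\pi T}\le\varepsilon/2$.

By nonexpansiveness, the errors displace $u^T$ by at most $\varepsilon/4$ in total. This changes $z$ by at most $3\varepsilon/8$. ∎

**Proof of Proposition 4.6.** Let $P=[\varepsilon/m,1]^m$. On $P$, the function $z$ is Lipschitz in the Euclidean norm, with constant $L=\frac32m^{3/2}/\varepsilon$.

The variational inequality $(P,-z)$ has a strong solution $\bar p$. By Walras' law, this means that $p\cdot z(\bar p)\le0$ for all $p\in P$. WARP then gives $(\bar p-p)\cdot z(p)\ge0$ for all $p\in P$, which is the Minty condition.

Under this condition, [10, Theorem 3.1] applies with the Euclidean kernel and a step size of order $1/L$. Within $O(L^2\operatorname{diam}(P)^4/\varepsilon^2)=O(m^5/\varepsilon^4)$ iterations, it yields an iterate $p$ with $(p'-p)\cdot z(p)\le\varepsilon/2$ for all $p'\in P$.

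Take $p'_j=1$ and $p_i'=\varepsilon/m$ for $i\ne j$. Walras' law and $|z_i|\le1/2$ give $z_j(p)\le\varepsilon$. ∎

**Proof of Proposition 4.7.** Let $\delta=\varepsilon^2e^{-R}/(144m)$. Scale $p^*$ so that its smallest entry is $2$. We maintain a convex body, initially $[1,3e^R]^m$, that contains the cube $Q$ of half-width $\varepsilon^2/(48m)$ around $p^*$.

Quote the centroid $\bar p$ of the body, and let $j$ maximize the observed absolute excess demand. If $\bar p$ is not $\varepsilon$-clearing, then $|z_j(\bar p)|\ge\varepsilon-2\delta\ge3\varepsilon/4$, and the observed sign of $z_j(\bar p)$ is correct.

Next quote the vector $p'$ obtained by moving $\bar p_j$ a distance $\varepsilon/12$ in the direction of that sign. Along the way $|\partial z_j/\partial p_j|\le3$. So $z_j(p')$ has the same sign and has absolute value at least $\varepsilon/2$.

WARP and Walras' law give $z(p')\cdot(p^*-p')\ge0$. Hence
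$$z(p')\cdot(p^*-\bar p)\ge z(p')\cdot(p'-\bar p)\ge\varepsilon^2/24.$$
The observation $\hat z$ at $p'$ therefore satisfies
$$\hat z\cdot(p^*-\bar p)\ge\varepsilon^2/24-3me^R\delta=\varepsilon^2/48,\qquad\|\hat z\|_1\le m.$$
So the half-space $\{p:\hat z\cdot(p-\bar p)\ge0\}$ contains $Q$, and we intersect the body with it.

By Grünbaum's theorem [11], a cut through the centroid retains at most a fraction $1-1/e$ of the volume. Since $Q$ survives every cut, an $\varepsilon$-clearing quote occurs within $O(m(R+\log(m/\varepsilon)))$ rounds. ∎
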